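# Predicting Ultradiscrete Cellular Automata Quickly from Polynomial Degree Growth Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard test for the integrability of a rational lattice equation is that the degrees of its iterates grow polynomially. We show that if a subtraction-free equation passes this test, in any number of dimensions, then every cellular automaton (CA) obtained from it by ultradiscretization can be predicted $t$ steps ahead by polynomial-size circuits of depth $\mathcal{O}(\log^3 t)$. The depth falls to $\mathcal{O}(\log^2 t)$ after a precomputation that does not depend on the initial state. The algorithm is deterministic, and uses no Lax pair, conserved quantity or known solution. Thus no such CA is **P**-complete unless $\mathbf{P}=\mathbf{NC}$.

The class includes the box-ball CAs with any number of colors and any capacities, which we place in $\mathbf{NC}^2$. In contrast, the Yang-Baxter equation by itself does not rule out **P**-completeness.

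We also give a quasigroup of order 12 whose CIRCUIT VALUE problem is **P**-complete, but whose CA can be predicted in constant depth with "sum mod 6" gates.

## 1 Introduction

Taking a maximum is a limiting case of addition. If $x=q^a$ and $y=q^b$, then as $q\to\infty$

$$\log_q (x+y)\to\max(a,b),\qquad \log_q (xy)=a+b,\qquad \log_q (x/y)=a-b$$

So an equation written without subtraction has a piecewise-linear limit, which maps integers to integers. This limit is called its *ultradiscretization*. Tokihiro, Takahashi, Matsukidaira and Satsuma [26] used it to derive the soliton CA of [25] from a discrete soliton equation, and it is now a principal source of integrable CAs [12].

By itself, being an ultradiscretization says nothing about a CA. If we encode each state by its indicator vector, any rule becomes an OR of ANDs. OR is the limit of $x+y$, and AND is the limit of $xy/(x+y)$. What matters is the behavior of the equation. The iterates of a typical rational rule have exponentially growing degree, while in integrable equations so many factors cancel that the growth is polynomial. This is the algebraic entropy test of Bellon and Viallet [2], applied to lattices by Tremblay, Grammaticos and Ramani [27]. In this paper *integrable* always means having polynomial degree growth.

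Predicting a CA is **P**-complete in general, and even for elementary rule 110 [22]. Moore [17] and Moore and Pnin [19] found non-linear CAs that can nevertheless be predicted in polylogarithmic parallel time. Those of [19] are *quasidirect products*: stacks of linear CAs, each with coefficients set by the ones below it. Moore and Pnin compare their CAs to integrable equations, and the comparison recurs in [18]. However, their decomposition works for circuits of any shape, and as we will see, that is too much to ask of even a very small soliton CA. It was left open whether integrability actually forces fast prediction. A related question, whether soliton collisions can compute, was studied in [13].

We show that it does, for all ultradiscretizations of subtraction-free integrable equations. Many such systems have been solved one at a time by inverse scattering or the Bethe ansatz [12]. Our algorithm is given only the local rule and the degree bound.

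The closest earlier result is Kaltofen's [14]. Building on Strassen [24] and on Valiant, Skyum, Berkowitz and Rackoff [28], he showed that a rational function of polynomial degree with a small arithmetic circuit also has a shallow one. We borrow his plan, which is to expand in a power series and recover the function by Padé approximation. But his construction is randomized and serial, and it counts field operations rather than bits. Three things stand between it and an **NC** algorithm. First, the expansion needs a reference trajectory, and finding one is the very simulation we want to avoid. Secondly, a bound on degrees gives no evident polynomial bound on the length of the numbers, so we have to round. Thirdly, Padé approximation is unstable under rounding. Section 3 deals with all three. Subtraction-free circuits and their limits have been studied for serial computation in [6], and without a degree bound, even bounded-width $(\min,+)$ circuits are **P**-complete to evaluate [1].

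Section 4 gives the theorem for CAs, and section 5 applies it to box-ball systems. Section 6 shows that some other signs of integrability do not suffice. Section 7 returns to the quasigroups of [19].

## 2 Definitions

*Predicting* a CA means computing the state of one site at time $t$ from the initial states in its light-cone. A one-dimensional CA in which each site has two predecessors is the same thing as a binary operation on its alphabet, called its *algebra*. The CIRCUIT VALUE problem of the algebra asks for the output of an arbitrary circuit whose gates perform this operation. A *quasigroup* is an algebra whose table is a Latin square.

A problem is in $\mathbf{NC}^k$ if it is solved by **LOGSPACE**-uniform Boolean circuits of polynomial size, bounded fan-in and depth $\mathcal{O}(\log^k n)$, and $\mathbf{NC}=\cup_k\mathbf{NC}^k$. For $\mathbf{ACC}^0[6]$ the depth is constant, and AND, OR and "sum mod 6" gates of unbounded fan-in are allowed. No **P**-complete problem is in **NC** unless $\mathbf{P}=\mathbf{NC}$ [9].

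A rational function of variables $x_1,\dots,x_n$ and a parameter $q$ is *subtraction-free* if it is a quotient of two non-zero polynomials with positive integer coefficients. Its *degree* is the larger of the total degrees in $x$ of its numerator and denominator in lowest terms. The degree in $q$ is not counted.

For a non-zero polynomial $P$ and $a\in\mathbb{R}^n$, let $P^\flat(a)$ be the maximum of $c+\alpha\cdot a$ over the monomials $q^cx^\alpha$ appearing in $P$. This is a weighted degree, so $(PQ)^\flat=P^\flat+Q^\flat$ whatever the signs of the coefficients. Hence the *ultradiscretization*

$$(P/Q)^\flat=P^\flat-Q^\flat \tag{1}$$

depends only on the function $P/Q$. For a subtraction-free expression it is found by replacing $+,\times,/$ with $\max,+,-$, the parameter $q$ with 1, and positive constants with 0. In particular $(g\circ f)^\flat=g^\flat\circ f^\flat$ for subtraction-free maps.

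In a circuit of $+$ and $\times$ gates, the *formal degree* is 1 at an input, the maximum over the children at a sum, and the total over the children at a product.

Logarithms are to base 2. Products, quotients and logarithms of vectors are taken coordinatewise, $\|\cdot\|$ is the maximum norm, and $\mathbf{1}=(1,\dots,1)$. For a polynomial, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the norms of its coefficient vector. A *dyadic* number is one with a finite binary expansion. A *$p$-bit approximation* to a positive vector $y$ is a dyadic vector $\tilde y$ with $\|\tilde y/y-\mathbf{1}\|\le 2^{-p}$.

## 3 Non-autonomous subtraction-free maps

We need two known facts.

**Lemma 0.** *The following are in $\mathbf{NC}^2$.*

*(a) Evaluating a circuit of $+$ and $\times$ gates of polynomially bounded formal degree, over the integers mod $2^L-1$ with $L$ in unary, or over a fixed finite field* [16].

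*(b) Iterated sums and products of rational numbers, rounding, and inversion of rational matrices* [5]*, and solving a consistent linear system over a fixed finite field* [4, 21].

For (a), the algorithm of [16] takes logarithmically many rounds. Each round forms sums of products in the ring, which for these rings takes Boolean depth $\mathcal{O}(\log n)$.

We let the map vary from step to step, and make no use of locality.

**Definition.** Let $K\ge2$ be given in unary. A *program of size $K$* is a sequence $f_1,\dots,f_t$ of rational maps from $n$ variables to $n$ variables, with $n,t\le K$. Each coordinate of each $f_j$ is written as a quotient of two non-empty sums of at most $K$ terms $\gamma q^cx^\alpha$. Here $1\le\gamma\le2^K$ and $0\le c\le K$ are integers, and $x^\alpha$ is a monomial of degree at most $K$. For $0\le r\le s\le t$ let

$$F_{r,s}=f_s\circ\cdots\circ f_{r+1}$$

The program is *tame* if every coordinate of every $F_{r,s}$ has degree at most $K$.

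Throughout this section we put

$$M=16K^3,\qquad B=34K^6,\qquad \Gamma=(6K)^{K+1}$$

and whenever we evaluate a program numerically we set $q=2^M$. We first show that this $q$ is already large enough, and that trajectories have reasonable magnitudes.

**Lemma 1.** *For a tame program and any positive vector $x$,*

$$\Big\|\frac{\log F_{r,s}(x)}{M}-F^\flat_{r,s}\Big(\frac{\log x}{M}\Big)\Big\|\le\frac14 \tag{2}$$

$$\|\log F_{r,s}(x)\|\le 33K^6+2K\|\log x\| \tag{3}$$

**Proof.** Apply (1) to a coordinate of $F_{j,s}$ in lowest terms. Both $P^\flat$ and $Q^\flat$ are $K$-Lipschitz, so $F^\flat_{j,s}$ is $2K$-Lipschitz. For any vectors $a_r,\dots,a_s$ we have the telescoping sum

$$a_s-F^\flat_{r,s}(a_r)=\sum_{j=r+1}^{s}\Big(F^\flat_{j,s}(a_j)-F^\flat_{j,s}\big(f_j^\flat(a_{j-1})\big)\Big)$$

and therefore

$$\|a_s-F^\flat_{r,s}(a_r)\|\le 2K^2\max_j\|a_j-f^\flat_j(a_{j-1})\| \tag{4}$$

The logarithm of a sum of at most $K$ terms $\gamma q^cx^\alpha$ exceeds the largest $\log(q^cx^\alpha)$ by an amount between 0 and $K+\log K\le2K$. So if $a_j=\log F_{r,j}(x)/M$, the maximum in (4) is at most $2K/M$. This gives (2).

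If instead every $a_j=0$, the maximum is at most $K$. So $\|F^\flat_{r,s}(0)\|\le2K^3$, and $\|F^\flat_{r,s}(a)\|\le2K^3+2K\|a\|$ for all $a$. Together with (2) this gives (3). ∎

Now let $y_r,\dots,y_s$ be any positive trajectory, so that $y_j=f_j(y_{j-1})$. We can measure other trajectories by their ratio to this one, which evolves by

$$h_j(u)=f_j(y_{j-1}u)/y_j$$

Each coordinate of $h_j$ has the form

$$\frac{\sum w_\alpha u^\alpha}{\sum w'_\beta u^\beta},\qquad w_\alpha,w'_\beta\ge0,\qquad \sum w_\alpha=\sum w'_\beta=1 \tag{5}$$

where the weight of a term is its share of the corresponding sum at $y_{j-1}$. Call a map an *averaging map* if its coordinates have this form, with at most $K$ terms of degree at most $K$ in each sum.

**Lemma 2.** *Let $h$ be a composition of at most $K$ averaging maps, and let $u$ be a complex vector with $\|u-\mathbf{1}\|\le1/\Gamma$. Then no denominator vanishes in evaluating $h(u)$, and $\|h(u)-\mathbf{1}\|\le\Gamma\|u-\mathbf{1}\|$. If each weight is changed by at most $\eta$, so that (5) still holds, then $h(u)$ changes by at most $\Gamma\eta$.*

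**Proof.** On the polydisc $\|u-\mathbf{1}\|\le1/(4K)$, a monomial of degree at most $K$ is within $e^{1/4}-1<1/3$ of 1, and is $4K/3$-Lipschitz. The same holds for each sum in (5). If $u$ moves by $\epsilon$ within the polydisc and the weights move by $\eta$, each sum moves by at most $\Delta=(4K/3)(\epsilon+\eta)$. Both sums have modulus between $2/3$ and $4/3$, so their quotient moves by at most $(3/2+3)\Delta=6K(\epsilon+\eta)$.

Averaging maps fix $\mathbf{1}$. So after $j\le K$ steps we are within $(6K)^j\|u-\mathbf{1}\|\le1/(6K)$ of $\mathbf{1}$, and we never leave the polydisc. The total effect of changing the weights is at most $\eta\sum_{j=1}^K(6K)^j\le\Gamma\eta$. ∎

Next we need to continue a rational function from $z=0$ to $z=1$ using inexact data. Ordinary Padé approximants can have spurious poles, and regularization is a known remedy [8]. By also normalizing the denominator at the target point, we get a worst-case error bound.

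**Lemma 3.** *Let $g(z)$ be a real rational function of degree at most $K$, with no pole at $0$ and none in the disc $|z-1|<\rho$, where $0<\rho\le1$. Suppose we are given a rational $\delta>0$, and a polynomial $G$ of degree at most $2K$ with rational coefficients which is within $\delta$, in $\|\cdot\|_1$, of the Taylor polynomial of $g$ of order $2K$ at $0$. Then in $\mathbf{NC}^2$ we can compute $g(1)$ with error at most $3K(3/\rho)^{2K}\delta$.*

**Proof.** Write $g=P/Q$ in lowest terms with $Q(1)=1$. Then $Q$ is a product of at most $K$ factors $(z-\zeta)/(1-\zeta)$, each of norm $(1+|\zeta|)/|1-\zeta|\le3/\rho$. So $\|Q\|_1\le S$ where $S=(3/\rho)^K$.

For a polynomial $U$ of degree at most $K$, let $TU$ be the vector of coefficients of $z^{K+1},\dots,z^{2K}$ in $UG$. Choose $U$ to minimize

$$\|TU\|_2^2+\delta^2\|U\|_2^2\qquad\text{subject to }U(1)=1$$

The matrix $A=T^{\mathsf T}T+\delta^2I$ is positive definite, and the minimizer is $A^{-1}\mathbf{1}/(\mathbf{1}^{\mathsf T}A^{-1}\mathbf{1})$. We compute it exactly by lemma 0. Let $V$ be the part of $UG$ of degree at most $K$. Our output is $V(1)$.

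Since $Qg=P$ has no terms of degree above $K$, we have $\|TQ\|_2\le S\delta$. As $Q$ satisfies the constraint, the minimum is at most $2S^2\delta^2$. By the Cauchy-Schwarz inequality on $2K+1$ entries,

$$\|TU\|_1+\delta\|U\|_1\le\sqrt{4K+2}\,S\delta\le3KS\delta$$

Hence $Ug-V\equiv W \pmod{z^{2K+1}}$ for a polynomial $W$ with $\|W\|_1\le3KS\delta$. Multiplying by $Q$,

$$UP-VQ\equiv QW\pmod{z^{2K+1}}$$

The left side has degree at most $2K$, so it is a truncation of $QW$ and has norm at most $3KS^2\delta$. Its value at $z=1$ is $g(1)-V(1)$. ∎

It follows that one trajectory lets us compute all the others, however far away they start.

**Lemma 4.** *There is an integer $E=\mathcal{O}(K^7)$, with $E\ge\log\Gamma$, for which the following is in $\mathbf{NC}^2$. The input is a tame program, times $r<s$, an integer $p\ge1$ in unary, a positive dyadic vector $x$ with $\|\log x\|\le B$, and $(p+E)$-bit approximations to $y_j=F_{r,j}(\mathbf{1})$ for $r\le j\le s$. The output is a $p$-bit approximation to $F_{r,j}(x)$ for each such $j$, with $\mathcal{O}(p+K^7)$ digits per coordinate.*

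**Proof.** We treat all times $j$ and coordinates $i$ in parallel. Let

$$u(z)=\mathbf{1}+z(x-\mathbf{1}),\qquad g(z)=\big(F_{r,j}(u(z))/y_j\big)_i$$

Since $y_r=\mathbf{1}$, this is a coordinate of $h_j\circ\cdots\circ h_{r+1}(u(z))$. We want $g(1)$. Put $\rho=2^{-B}/\Gamma$ and $\varepsilon=2^{-p-E}$.

*Degree and poles.* The reduced denominator of a coordinate of $F_{r,j}$ divides a polynomial with positive coefficients, so it is non-zero at $q=2^M$, $x=\mathbf{1}$. We can therefore restrict the reduced fraction to the line $u(z)$, and $g$ has degree at most $K$. If $|z|\le\rho$ then $\|u(z)-\mathbf{1}\|\le1/\Gamma$, so by lemma 2 $g$ has no pole there. If $|z-1|\le\rho$ then $\|u(z)/x-\mathbf{1}\|\le1/\Gamma$. So lemma 2, applied to the averaging maps along the trajectory of $x$, shows that $g$ has no pole there either. That trajectory is used only in the analysis.

*Rounding the weights.* Compute the weights of the $h_j$ from the approximations to the $y_j$. Each is correct within a factor $((1+\varepsilon)/(1-\varepsilon))^K\le1+6K\varepsilon$. In each sum, round all weights but one down to a multiple of $\varepsilon$, and choose the last so that the total is 1. We obtain averaging maps with dyadic weights, each within $\eta=7K\varepsilon$ of its true value. Let $\tilde g$ be defined from these maps in place of the $h_j$.

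By lemma 2, $|\tilde g|\le2$ and $|\tilde g-g|\le\Gamma\eta$ for $|z|\le\rho$. Let $G$ be the Taylor polynomial of $\tilde g$ of order $2K$. By Cauchy's estimates its coefficients have modulus at most $2\rho^{-2K}$, and it satisfies the hypothesis of lemma 3 with

$$\delta=2\Gamma\eta\,\rho^{-2K}$$

*Computing $G$.* Run the rounded maps on power series mod $z^{2K+1}$. Every series has constant term 1, so no division is needed. The product of $1+\sum\xi_mz^m$ and $1+\sum\theta_mz^m$, and the quotient of $1+\sum\xi_mz^m$ by $1-\sum\theta_mz^m$, have coefficients

$$\zeta_m=\xi_m+\theta_m+\sum_{0<l<m}\xi_l\theta_{m-l}\qquad\text{and}\qquad\zeta_m=\xi_m+\theta_m+\sum_{0<l<m}\zeta_l\theta_{m-l}$$

respectively. This gives a circuit of $+$ and $\times$ gates of polynomial size. Its inputs are 0, the coordinates of $x-\mathbf{1}$, the weights $w_\alpha$, and the negated weights $-w'_\beta$.

Suppose that the coefficients of $z^m$ have formal degree at most $em$ for every $m\ge1$. The two recurrences preserve this property, and forming a weighted sum replaces $e$ by $e+1$. Initially $e=1$, so the whole circuit has formal degree at most $D=2K(K+1)$.

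If the inputs are multiples of $2^{-L}$, the outputs are multiples of $2^{-LD}$. We have also bounded their modulus. So they are determined by their residues mod $2^{L'}-1$, where 2 is invertible, for some polynomially large $L'$. By lemma 0 we find $G$ exactly in $\mathbf{NC}^2$.

*Continuation.* Lemma 3 now gives $g(1)$ with error $2^{\mathcal{O}(K^7)}\varepsilon$, since $\log(1/\rho)=\mathcal{O}(K^6)$. By (3), $g(1)\ge2^{-4KB}$, so the relative error is also $2^{\mathcal{O}(K^7)}\varepsilon$. The implied constants do not depend on $E$. For a large enough $E=\mathcal{O}(K^7)$, multiplying by the approximation to $(y_j)_i$ and rounding gives the output. ∎

The loss of precision here is additive, so we can afford to use lemma 4 repeatedly. This lets the algorithm build its own reference trajectory.

**Theorem 1.** *Given a program of size $K$ that is promised to be tame, the following can be computed in $\mathbf{NC}^3$:*

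*(a) the vector $F^\flat_{0,t}(a)$, for any integer vector $a$ with $\|a\|\le K$;*

*(b) if $q$ does not appear, a $K$-bit approximation to $F_{0,t}(x)$, for any positive dyadic vector $x$ with at most $K$ digits on each side of the binary point.*

*The computation consists of an $\mathbf{NC}^3$ stage that depends only on the program, followed by an $\mathbf{NC}^2$ stage. If every $f_j$ fixes $\mathbf{1}$, the first stage is not needed.*

**Proof.** Halve the interval $[0,t]$ repeatedly, down to intervals of length 1. For each interval $[r,s]$ in this tree, we approximate the trajectory $F_{r,j}(\mathbf{1})$, $r\le j\le s$, that starts afresh from $\mathbf{1}$ at time $r$. At the leaves this is a direct evaluation.

Suppose we have $p$-bit approximations for the two halves $[r,m]$ and $[m,s]$. The first half of the trajectory for $[r,s]$ is already known. It ends at an approximation $\tilde x$ to $F_{r,m}(\mathbf{1})$, and $\|\log\tilde x\|\le B$ by (3). Apply lemma 4 on $[m,s]$ to get $F_{m,j}(\tilde x)$ to $p-E$ bits. By lemma 2, applied along the trajectory of $F_{r,m}(\mathbf{1})$, the vector $F_{m,j}(\tilde x)$ equals $F_{r,j}(\mathbf{1})$ up to a relative error $\Gamma2^{-p}\le2^{E-p}$. So we have the trajectory for $[r,s]$ to $p-E-2$ bits.

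There are $\lceil\log t\rceil$ levels, each in $\mathbf{NC}^2$. If we start with $K+(E+2)(\lceil\log t\rceil+1)$ bits at the leaves, we end with the trajectory for $[0,t]$ to at least $K+E$ bits. This is the first stage. If every $f_j$ fixes $\mathbf{1}$, that trajectory is constant.

One more use of lemma 4 gives (b). For (a), use it with $x=2^{Ma}$, which has $\|\log x\|\le16K^4\le B$. The position of the leading digit of each output gives $\log F_{0,t}(x)$ within 2. By (2), dividing by $M$ gives the integer vector $F^\flat_{0,t}(a)$ within $1/4+2/M<1/2$, and we round. ∎

## 4 CAs based on integrable equations

**Definition.** A *lattice equation* has $m$ variables at each site of $\mathbb{Z}^d$, and updates them by a fixed tuple $R$ of rational functions of the variables in a finite neighborhood. It is *integrable* if the variables at time $t$, as functions of those at time 0, have degree bounded by a polynomial in $t$. If $R$ is subtraction-free, a CA is an *ultradiscretization* of it when the CA's alphabet is a finite subset of $\mathbb{Z}^m$ and its rule is the restriction of $R^\flat$.

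**Theorem 2.** *In any number of dimensions, every ultradiscretization of a subtraction-free integrable equation is in $\mathbf{NC}^3$. It can also be predicted by circuits of polynomial size and depth $\mathcal{O}(\log^2t)$, which can themselves be constructed in $\mathbf{NC}^3$. The same holds for the rule $R^\flat$ on all integer initial data bounded by a fixed polynomial in $t$.*

**Proof.** Let the neighborhood have radius $w$. Place the initial states in the light-cone on a torus of side $2wt+1$, and let every $f_j$ be one step of the equation on this torus. No light-cone of depth at most $t$ overlaps itself. So the central site at time $t$ has the same value as on $\mathbb{Z}^d$, and each coordinate of $F_{r,s}$ is a coordinate of the $(s-r)$th iterate of the equation. This program is therefore tame of size $K$ for some $K$ polynomial in $t$, and theorem 1 applies. Its first stage depends only on $t$, so the result can be wired into the second. ∎

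**Corollary.** *Unless $\mathbf{P}=\mathbf{NC}$, no $\mathbf{P}$-complete CA is an ultradiscretization of a subtraction-free integrable equation.*

For instance, rule 110 is an ultradiscretization of infinitely many equations, with any number of auxiliary variables. Unless $\mathbf{P}=\mathbf{NC}$, all of them fail the degree test. Blocking sites together or slowing the rule down polynomially does not help, since the result is still **P**-complete.

**Example 1.** Integrability survives the addition of a linear layer, as in the quasidirect products of [19]. Suppose $x$ obeys an integrable equation, and a second field obeys $y_i'=\sum_jc_j\,y_{i+j}+c$, where the coefficients are subtraction-free functions of nearby $x$'s. After $t$ steps, $y$ is a sum over paths, each of which uses a given coefficient at a given point of space-time at most once. So the product of the denominators of all the coefficients in the light-cone is a common denominator, and the degree is polynomial. We can thus stack any fixed number of $(\max,+)$-linear layers on any integrable base, whether or not the result has a Lax pair.

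**Example 2.** In two dimensions, the octahedron recurrence

$$x_{i,j}^{t+1}x_{i,j}^{t-1}=x^t_{i-1,j}x^t_{i+1,j}+x^t_{i,j-1}x^t_{i,j+1}$$

produces Laurent polynomials in which every exponent is $0$ or $\pm1$ [23]. Their degree is $\mathcal{O}(t^2)$, so theorem 2 applies to its ultradiscretization.

The other common way to turn an equation into a CA is to work over a finite field. Here nothing has to be rounded, and Kaltofen's method [14] applies almost directly.

**Theorem 3.** *Let $R$ be an integrable lattice equation over a finite field $\mathbb{F}$, with subtraction allowed. Let $A\subseteq\mathbb{F}^m$ be a non-empty set such that, on neighborhoods with states in $A$, no denominator of $R$ vanishes and the new state is in $A$. Then the CA on $A$ is in $\mathbf{NC}^2$.*

**Proof.** A spatially constant configuration $y$ over $A$ has an eventually periodic trajectory, which we take as known. For initial data $x$, let $g(z)$ be an output coordinate at time $t$ starting from $y+z(x-y)$. No denominator vanishes at $z=0$ or $z=1$. In particular the reduced denominator of the $t$th iterate is non-zero at $y$, so $g$ has degree at most some $K$ polynomial in $t$.

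Compute the Taylor polynomial $G$ of $g$ of order $2K$ as in lemma 4. The constant terms are known, and each time-step raises $e$ by a constant, so lemma 0 applies. In the notation of lemma 3, the system $TU=0$, $U(1)=1$ has the solution $Q$. Find any solution $U$. Then $UP=VQ$ exactly, so $g(1)=V(1)$. ∎

## 5 Box-ball systems

In a box-ball system [11, 12, 25], a container holds a vector in $\mathbb{N}^k$, where $k\ge2$. Its first coordinate counts vacancies, the others count balls of each color, and their sum is the container's *capacity*. Two adjacent containers pass each other by the ultradiscretization of the *exchange* $R(x,y)=(\tilde y,\tilde x)$, where

$$\tilde x_i=x_i\frac{\kappa_{i-1}}{\kappa_i},\qquad\tilde y_i=y_i\frac{\kappa_i}{\kappa_{i-1}},\qquad\kappa_i=\sum_{l=1}^{k}(y_{i+1}\cdots y_{i+l})(x_{i+l}\cdots x_{i+k})$$

with indices mod $k$. The map $R^\flat$ preserves non-negativity and swaps the two capacities [12, Proposition 2.1].

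To get a CA, give each site a box $b$ and a carrier $c$ of bounded capacities, and at each step let every carrier pass the next box. The algebra is

$$(b,c)\cdot(b',c')=R^\flat(c,b') \tag{6}$$

One step of the original rule of Takahashi and Satsuma is obtained instead by sending an empty carrier, large enough to hold all the balls, past a whole row of boxes of capacity 1.

This rule is out of reach of any method that handles circuits of arbitrary shape, unless $\mathbf{P}=\mathbf{NC}$. Take one color of ball, boxes of capacity 1 and carriers of capacity 2. A carrier picks up a ball if it has room, and drops one into an empty box if it has one. Let $e$ be the state with no balls. Then the box of $(e\cdot u)\cdot v$ is full exactly when the box of $u$ is full and that of $v$ is empty. With constants this gate generates all Boolean functions, so CIRCUIT VALUE for this algebra is **P**-complete. For the quasidirect products of [19] it is in **NC**.

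It is well known that $R$ refactorizes a product of operators [12]. We deduce the degree bound from this.

**Lemma 5.** *Any sequence of exchanges of adjacent vectors in a row $x^1,\dots,x^N$, with $N\ge2$, has degree at most $2k^3N^3$.*

**Proof.** Let $\ell(x)=x_1\cdots x_k$. Clearly $\ell(\tilde x)=\ell(x)$, $\ell(\tilde y)=\ell(y)$ and $\tilde x_i\tilde y_i=x_iy_i$. The sums $\kappa_{i-1}/y_i$ and $\kappa_i/x_i$ agree except in one term each, and their difference is $\ell(x)-\ell(y)$. Comparing this identity at $i$ and $i+1$ gives

$$\frac1{\tilde y_i}+\frac1{\tilde x_{i+1}}=\frac1{x_i}+\frac1{y_{i+1}}$$

Define an operator on sequences $(\psi_i)_{i\in\mathbb{Z}}$ by $(L_x\psi)_i=\psi_{i+1}-\psi_i/x_i$. These relations say that $L_xL_y=L_{\tilde y}L_{\tilde x}$. So if the final row is $y^1,\dots,y^N$,

$$\mathcal{L}=L_{x^1}\cdots L_{x^N}=L_{y^1}\cdots L_{y^N}$$

and the $\ell(y^j)$ are a permutation of the $\ell(x^j)$.

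Work over the field of rational functions of the initial row, where the elements $\lambda_j=1/\ell(x^j)$ are distinct. Let $V_j$ be the $k$-dimensional space of sequences with $\psi_{i+k}=\lambda_j\psi_i$. On $V_j$, the operator $L_x$ has a one-dimensional kernel if $1/\ell(x)=\lambda_j$, and is invertible otherwise. So $\mathcal{L}$ has a one-dimensional kernel on $V_j$, spanned by a non-zero column $\psi^j$ of its adjugate matrix.

For the moment, count degrees in the reciprocals of the initial variables. In the coordinates $\psi_1,\dots,\psi_k$, the matrix of $\mathcal{L}$ on $V_j$ has polynomial entries of degree at most $kN$. So for $1\le i\le k+N$, the entry $\psi^j_i$ is a polynomial of degree at most $(k-1)kN+k+N\le k^2N$.

Now consider the product of the last $m$ factors $L_{y^{N-m+1}}\cdots L_{y^N}$. It is singular on $m$ of the spaces $V_j$, and its kernel lies in that of $\mathcal{L}$, so it annihilates the corresponding $\psi^j$. These are linearly independent, since the $\lambda_j$ are distinct. They satisfy a monic recurrence of order $m$, in which $\psi_i$ has the non-zero coefficient $(-1)^m/(y_i^{N-m+1}\cdots y_i^N)$. Hence the determinant $W_m(i)=\det(\psi^j_{i+l})$, over these $j$ and $0\le l<m$, is never zero. Substituting the recurrence in $W_m(i+1)$ gives

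$$y_i^{N-m+1}\cdots y_i^N=W_m(i)/W_m(i+1) \tag{7}$$

For $1\le i\le k+1$, $W_m(i)$ has degree at most $k^2N^2$. Dividing (7) by the same equation for $m-1$, with $W_0=1$, shows that each $y_i^j$ has degree at most $2k^2N^2$ in the reciprocals. Returning to the original $kN$ variables multiplies the degree by at most $kN$. ∎

**Theorem 4.** *Given a row of vectors in $\mathbb{N}^k$, written in unary, and a list of exchanges of adjacent ones, the final row can be computed in $\mathbf{NC}^2$. In particular, the box-ball CAs (6) with any number of colors and any capacities are in $\mathbf{NC}^2$. So is the Takahashi-Satsuma rule on finite configurations, with $t$ in unary.*

**Proof.** By lemma 5 the list is a tame program of polynomial size. Exchanges fix $\mathbf{1}$, so only the second stage of theorem 1 is needed. A light-cone of depth $t$ for (6) is a list of exchanges among $2t+2$ containers. For the Takahashi-Satsuma rule with $n$ balls, use $t$ carriers of capacity $n$, and add $nt$ empty boxes on the right. ∎

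In this example the explicit formula (7) is available as well, but the algorithm never uses it.

## 6 Conditions that do not suffice

A CA of the form (6) is also often called integrable when its exchange $r:X^2\to X^2$ satisfies the *Yang-Baxter equation*

$$r_{12}\,r_{23}\,r_{12}=r_{23}\,r_{12}\,r_{23}$$

on $X^3$, where the subscripts say which two places $r$ acts on (see e.g. [7]). The box-ball exchange is an involution with this property [12]. The following elementary construction, which may be folklore, shows that the equation cannot replace the degree bound.

**Theorem 5.** *There is an involutive solution of the Yang-Baxter equation on a finite set whose CA is $\mathbf{P}$-complete.*

**Proof.** Let $g:C\times B\to B\times C$ be any bijection, with $B$ and $C$ disjoint and finite. On $X=B\cup C$, let $r$ be $g$ on $C\times B$, let it be $g^{-1}$ on $B\times C$, and let it be the identity on $B^2$ and $C^2$. This is an involution.

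On a triple of type $CCB$, both sides of the Yang-Baxter equation apply $g$ to the last two places and then to the first two. Type $BCC$ is the inverse of this case. On types $CBC$ and $CCC$, both sides are the identity. The other four types follow by swapping the roles of $B$ and $C$.

When all boxes are in $B$ and all carriers in $C$, the CA of $r$ is the one-way reversible partitioned CA with local map $g$. Such CAs can simulate any Turing machine with polynomial slowdown [3, 20], so for a suitable $g$ prediction is **P**-complete. ∎

Two other weakenings also fail. First, it is not enough for $R^\flat$ to be insensitive to initial conditions. The encoding in section 1 writes any CA using only max, min and constants, and every iterate of such a rule is 1-Lipschitz.

Secondly, subexponential degree is not enough in theorem 1. A NOR gate is the ultradiscretization of $q/(x+y)$, and each layer of such gates at most doubles the degree. Padding with identity maps, we can write any Boolean circuit as a program of polynomial length $t$ and degree at most $2^{\sqrt t}$.

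## 7 A CA based on a simple quasigroup

Moore and Pnin conjectured that the CAs of non-solvable groups, and of ten quasigroups of order 4, are **P**-complete. Their reason was that the corresponding CIRCUIT VALUE problems are, although they noted that the regular wiring of a CA might conceivably be exploited. We close by showing that for quasigroups it sometimes can be. The idea is that of the Cole-Hopf transformation of Burgers' equation: the rule becomes solvable after a non-local change of variables.

Let $\omega$ be a primitive cube root of unity in $\mathbb{F}_4$. Define $\nu:\mathbb{F}_4\to\mathbb{Z}_3$ by $\nu(0)=0$ and $\nu(a)=1$ for $a\ne0$. On $\mathbb{F}_4\times\mathbb{Z}_3$, let

$$(a,m)*(b,n)=\big(\omega^{m-\nu(a)}a+\omega^{-m-\nu(a)}b,\ \ \nu(b)-\nu(a)-m-n\big)$$

An algebra is *functionally complete* if every function on it, of any number of variables, can be built from its operation and constants. Its CIRCUIT VALUE problem is then **P**-complete. We use the known fact that a finite simple quasigroup is functionally complete unless it is affine, that is, of the form $\alpha x+\beta y+c$ for automorphisms $\alpha,\beta$ of an Abelian group [10].

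**Theorem 6.** *The algebra $*$ is a functionally complete quasigroup of order 12, and its CA is in* **LOGSPACE**-*uniform* $\mathbf{ACC}^0[6]$.

**Proof.** The maps $\tau_{c,k}(b,n)=(c+\omega^{-k}b,\ n-k)$ form a group isomorphic to $A_4$, which acts simply transitively on the twelve elements. Left multiplication by $(a,m)$ is $\tau_{c,k}\circ\sigma$, where

$$\sigma(b,n)=(b,\ \nu(b)-n),\qquad(c,k)=\big(\omega^{m-\nu(a)}a,\ m+\nu(a)\big)$$

Both $\sigma$ and $(a,m)\mapsto(c,k)$ are bijections, so $*$ is a quasigroup.

Let $\pi$ be a homomorphism onto another algebra, which by finiteness is also a quasigroup. Left multiplications permute the fibers of $\pi$, and hence so do $\sigma$ and all the $\tau$'s. Let $N$ be the normal subgroup of $\tau$'s that fix every fiber. If $\pi(x)=\pi(y)$, write $x=u*z$ and $y=v*z$ for some $z$. Then $\pi(u)=\pi(v)$, so left division by $u$ followed by left multiplication by $v$ is an element of $N$ taking $x$ to $y$. Thus the fibers are the orbits of $N$.

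The only non-trivial proper normal subgroup of $A_4$ is $\{\tau_{c,0}\}$, whose orbits are the sets $\mathbb{F}_4\times\{n\}$. These are not permuted by $\sigma$, since $\sigma(0,0)=(0,0)$ and $\sigma(1,0)=(1,1)$. So $*$ is simple. An affine quasigroup of order 12 is not simple, since its subgroup of order 3 is preserved by $\alpha$ and $\beta$. Therefore $*$ is functionally complete.

Given an initial row $(a_i,m_i)$, $0\le i\le t$, put

$$\mu_i=m_0+\cdots+m_{i-1},\qquad\psi_i=\omega^{\mu_i}a_i$$

with $\mu_i$ defined for $0\le i\le t+1$. The row is recovered by

$$a_i=\omega^{-\mu_i}\psi_i,\qquad m_i=\mu_{i+1}-\mu_i \tag{8}$$

Let the new variables evolve by

$$\psi_i'=\psi_i+\psi_{i+1},\qquad\mu_i'=-\mu_i-\mu_{i+1}+\nu(\psi_i) \tag{9}$$

Since $-2=1$ in $\mathbb{Z}_3$ and $\nu(\psi_i)=\nu(a_i)$, we have $\mu_i'=\mu_i-m_i+\nu(a_i)$. Substituting in (8),

$$a_i'=\omega^{m_i-\nu(a_i)}(a_i+\omega^{m_i}a_{i+1}),\qquad m_i'=\nu(a_{i+1})-\nu(a_i)-m_i-m_{i+1}$$

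which is $(a_i,m_i)*(a_{i+1},m_{i+1})$. So (8) carries (9) to our CA at every time-step.

The initial $\mu_i$ are sums mod 3. Each $\psi$ in the light-cone is a linear combination of the initial $\psi_i$ with binomial coefficients, which takes two sums mod 2. The final $\mu$'s are sums mod 3 of the initial $\mu_i$ and the values $\nu(\psi)$, with signed binomial coefficients. All of this has constant depth, and binomial coefficients mod 2 and mod 3 can be generated in logarithmic space. ∎

## 8 Conclusion

For subtraction-free equations and their ultradiscretizations, the analogy between integrability and fast prediction is a theorem. Polynomial degree growth alone gives an $\mathbf{NC}^3$ algorithm, in any dimension, and also for rules that vary in space and time if the degree bound holds over every time interval. Read backwards, it says that a **P**-completeness proof is a test of non-integrability, which assuming $\mathbf{P}\ne\mathbf{NC}$ rules out every subtraction-free equation behind a CA at once.

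We have not proved a converse. One holds for exact arithmetic: an arithmetic circuit of fan-in two and depth $h$ computes functions of degree at most $2^h$, so exponential degree growth forces linear depth [15]. For CAs the obvious converse is false, since a trivial rule can be the limit of a non-integrable equation. It would be interesting to find a natural family of equations in which every non-integrable member has a **P**-complete ultradiscretization.

Our algorithm also needs the integer data to be polynomially bounded, since it works with the numbers $q^a$. We do not know whether box-ball systems with capacities written in binary are in **NC**.

Finally, theorem 6 does not decide the conjectures of [19], which concern groups and quasigroups of order 4. It does show that, unless $\mathbf{P}=\mathbf{NC}$, a proof of either must use more than the ability of a quasigroup to express Boolean functions. What is the smallest order at which circuits and CAs part ways?
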